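# Tight Bounds on the Value of Speed Tiers in a Power-Law Two-sided Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Feng and Papadimitriou computed the maximum revenue and the social optimum of an Internet market whose consumer types follow a power law with exponent $\gamma>2$. Their Internet service provider (ISP) runs one lane and charges one membership fee. We determine how far these optima can be improved by any number of lanes and any menu of fixed-price plans, including lotteries but excluding billing by volume. For every concave consumer utility, one lane with $\gamma/(\gamma-2)$ times the bandwidth matches both the revenue and the welfare of every such policy. No smaller factor works for all utilities, even against menus that treat all content providers (CPs) alike and charge them nothing. At equal bandwidth, the tight bound on the revenue gain is $\gamma/(\gamma-2)$ if CPs may be subsidized, and its square root if they may not. With subsidies allowed, we also find the tight bound on the welfare gain.

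## 1 Introduction

A congested network can be improved by adding capacity, or by dividing the existing capacity into lanes of different speeds. Much of the argument over net neutrality is about this choice. How much capacity does it take to make lanes unnecessary?

Deng, Feng and Papadimitriou [4] introduced a two-sided market in which this question has an exact answer. Consumers and CPs have power-law types, and the traffic between a consumer and a CP is the product of their types and the network's speed. They find the best one-lane prices for revenue and for welfare. They also study a paid lane for CPs when CP costs are zero, partly by computation, and leave general costs open. Other speed functions are another of their open questions.

***The model.*** We keep their market and their rule for the speed of a lane, and we enlarge the ISP's options. It may open any number of lanes, charge CPs individually, and offer consumers a menu of plans. A plan has a fixed price and specifies the speed at which each CP is reached. Consumers choose their own plans.

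***Our results.*** Let $\kappa=\gamma/(\gamma-2)$. Our main theorem says that *one lane with $\kappa$ times the bandwidth does at least as well as any such policy, in revenue and welfare simultaneously.* This holds for every concave utility and every level of CP costs. We construct an example showing that $\kappa$ cannot be lowered for either objective. Both results extend, with an explicit conversion of bandwidth, to any convex relation between speed and bandwidth per unit of load.

The gain comes from the consumer side. Lanes that separate only CPs never help, which settles the general-cost question of [4]. In our example, heavy users get all the traffic they want at a low speed, so a tiny discount moves them to slow lanes. A single lane must serve them at the speed that light users need.

Table 1 also gives the gains at equal bandwidth. For menus without lotteries, there is no gain under the fractional-power utilities studied in [4]. Utilities slightly more concave than the logarithm already force a bandwidth factor above $\kappa/(2e)$ when bandwidth is large. A paid and a free lane for consumers can force a factor above $\kappa/6$ for revenue.

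**Table 1.** Tight factors over all concave utilities and CP parameters, for the speed function of [4]. Subsidies to CPs are allowed unless stated otherwise.

| Quantity | Factor | At $\gamma=2.5$ |
|---|---|---|
| Bandwidth needed to match revenue, or welfare | $\kappa$ | $5$ |
| Revenue gain at equal bandwidth | $\kappa$ | $5$ |
| The same, without subsidies | $\sqrt\kappa$ | $\approx2.24$ |
| Welfare gain at equal bandwidth | $\omega(\gamma)$, see (8) | $\approx1.54$ |
| Gain from lanes that separate only CPs | $1$ | $1$ |

### Related Work

Breslau and Shenker [1] measured the value of reservations by the extra bandwidth that a best-effort network needs to match them; see also [6]. We borrow this yardstick, which is in the spirit of the augmentation theorems of [2, 11], and apply it to consumers who select lanes by price.

Pricing parallel lanes is due to Odlyzko [9]. Chau, Wang and Chiu [3] give sufficient conditions for it to raise profit or welfare. Shakkottai et al. [12] compare flat fees with perfect price discrimination. Zou et al. [13] find the optimal menu under a capacity constraint, when utility is type times a function of quality and all users create equal load. Their preferences have the single-crossing property. Here that property can fail, and load grows with type. We know of no earlier bound on the value of general menus in the market of [4].

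Our proofs use the envelope argument of Mussa and Rosen [7] and Myerson [8], and the classical reduction of concave functions to functions with one kink, as in [10]. The pooling in Theorem 6(a) is an instance of the non-responsiveness of Guesnerie and Laffont [5].

## 2 The Model

- **Types.** Consumer and CP types have probability densities $x^{-\gamma}$ on $[x_0,\infty)$ and $y^{-\beta}$ on $[y_0,\infty)$, where $\gamma,\beta>2$. Their means are $\bar X$ and $\bar Y$. Put $Z=X/x_0$ and $\alpha=\gamma-1$. Then $\Pr[Z\ge t]=t^{-\alpha}$ for $t\ge1$, and conditioned on $Z\ge t$, the type is distributed as $tZ$. We have
$$\mu:=\mathbb EZ=\frac{\alpha}{\alpha-1},\qquad \mathbb E[Z;\,Z\ge t]=\mu t^{1-\alpha},\qquad \kappa=\frac{\mathbb EZ}{\mathbb E[1/Z]}=2\mu-1 .$$

- **Lanes.** A pair $(x,y)$ connected at speed $v$ creates traffic $xyv$. The *load* of a lane is the integral $\ell$ of $xy$ over its pairs, so its traffic is $T=v\ell$. In [4, Appendix C], a lane of bandwidth $B$ has speed $B\bar X\bar Y/T$. Thus speed $v$ takes bandwidth $k(v)\ell/(\bar X\bar Y)$, with $k(v)=v^2$. In Section 3 we allow any convex, strictly increasing $k:[0,\infty)\to[0,\infty)$ with $k(0)=0$. After that section, $k(v)=v^2$.

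- **Utilities.** A subscriber with total traffic $r$ gets $\phi(r)$ minus her payment, where $\phi\ge0$ is continuous, nondecreasing and concave. A non-subscriber gets $0$. A CP of type $y$ earns $\lambda\ge0$ per unit of traffic, bears the cost $ay\ge0$, and pays its fee. We write
$$f(r)=\phi(x_0\bar Yr),\qquad L=\lambda x_0\bar Y,\qquad A=a\bar Y .$$
We often use $uf(r)\le f(ur)$ and $k(ur)\le uk(r)$ for $0\le u\le1$.

- **Policies.** The ISP admits a set of CPs holding a share $w\in(0,1]$ of the total size $\bar Y$. It charges them any fees that leave each with nonnegative utility; a negative fee is a *subsidy*. It offers consumers a menu of plans. A plan has a fixed price and assigns a speed, possibly zero or random, to each admitted CP. Each consumer maximizes expected utility over the plans and the option of staying out. Pairs with equal speed share a lane, which receives the bandwidth its load requires. A policy includes the consumers' measurable choices, so it specifies an equilibrium. It is *neutral* if all CPs are admitted, none pays a fee, and each plan gives all CPs the same speed.

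- **Accounting.** Let $\sigma$ be a consumer's average speed over admitted CPs, weighted by size, with $\sigma=0$ for non-subscribers. Put $N=Z\sigma$, and let $P$ be the total payment by consumers. By Jensen's inequality, a policy using bandwidth at most $B$ satisfies
$$\frac w\mu\,\mathbb E[Zk(\sigma)]\le B. \tag{1}$$
The left side is exactly the bandwidth used when each plan treats all admitted CPs alike. Revenue and welfare satisfy
$$\mathcal R\le P+Lw\,\mathbb EN-Aw,\qquad \mathcal S\le \mathbb Ef(wN)+Lw\,\mathbb EN-Aw. \tag{2}$$

- **Flat policies.** These are the policies of [4]: one lane, a membership fee $c$, a CP fee $by$, and participation above a cutoff on each side. The flat policy $\mathrm{Flat}(w,s)$ serves all consumers at speed $s$, with $c=f(ws)$ and $b=\lambda\bar Xs-a$. It uses bandwidth $wk(s)$, and
$$\mathcal R=f(ws)+L\mu ws-Aw,\qquad \mathcal S=\mathbb Ef(wZs)+L\mu ws-Aw. \tag{3}$$

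Let $R_1(B)$ and $S_1(B)$ be the suprema of revenue and welfare over flat policies using bandwidth at most $B$. For $k(v)=v^2$ and $B=1$, these are the optima studied in Theorems 2 and 3 of [4], whose optimization over cutoffs places no restriction on the sign of $b$. Let $R_*(B)$ and $S_*(B)$ be the suprema over all policies. A factor is *tight* if no smaller one works for all $\phi$, $a$ and $\lambda$.

## 3 Bandwidth versus Differentiation

We begin with lanes that separate only CPs.

**Theorem 1.** *Suppose the menu has one plan, with non-random speeds, and the subscribers are the types above a cutoff. Then some $\mathrm{Flat}(w,s)$ uses no more bandwidth and has at least the same revenue and welfare.*

*Proof.* Let the subscribers be $Z\ge t$, with average speed $v$. Put $u=t^{1-\alpha}$ and $s=uv$. By (1), the policy uses bandwidth at least $wuk(v)\ge wk(s)$. Also $\mathbb EN=\mu s$, and
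$$P\le t^{-\alpha}f(wtv)\le f(ws).$$
The subscribers' total gross utility is $t^{-\alpha}\,\mathbb Ef(wtZv)\le\mathbb Ef(wZs)$. Now compare with (3). ∎

This covers the two-channel scheme of [4, Appendix C] for every $a$ and any number of channels. In particular, the numerical advantage reported there for two channels cannot be an advantage over the one-lane revenue optimum.

Theorem 1 also shows that $R_1$ and $S_1$ can be computed from (3). Since $wk(v)\le k(s)$ implies $wv\le s$, we obtain
$$R_1(k(s))=f(s),\qquad S_1(k(s))=\mathbb Ef(Zs)\qquad\text{when } a=\lambda=0. \tag{4}$$

For general menus, define
$$K(s)=\frac1\mu\,\mathbb E\big[Z\,k(s/Z)\big].$$
With $w=1$, this is the bandwidth needed to give every consumer the traffic that the lowest type gets at speed $s$. The function $K$ is convex and strictly increasing, and $\mu K\le k$. The next two theorems show that differentiated bandwidth $K(s)$ is worth flat bandwidth $k(s)$ in the worst case.

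**Theorem 2.** *If a policy with CP share $w$ uses bandwidth at most $wK(s)$, where $s>0$, then $\mathrm{Flat}(w,s)$ has at least its revenue and at least its welfare.*

**Theorem 3.** *Let $0<s'<s$ and $\delta>0$. There is a market with $a=\lambda=0$ and a neutral policy with finitely many lanes that uses bandwidth less than $K(s)+\delta$, earns more than $R_1(k(s'))$, and has welfare more than $S_1(k(s'))$.*

**Corollary 1.** *For the speed function of [4] and every $B>0$,*
$$R_*(B)\le R_1(\kappa B),\qquad S_*(B)\le S_1(\kappa B).$$
*The factor $\kappa$ is tight in each inequality, even for neutral policies. For $k(v)=v^d$ with $d>1$, the same holds with the factor $\kappa_d=(\gamma+d-2)/(\gamma-2)$.*

*Proof.* Since $\mathbb EZ^{1-d}=\alpha/(\alpha+d-1)$, we have $K=k/\kappa_d$. Apply Theorem 2 with $wK(s)=B$. For $\kappa'<\kappa_d$, apply Theorem 3 with $k(s')=\kappa'B<k(s)<\kappa_dB$ and small $\delta$. ∎

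### 3.1 Proof of Theorem 2

Put $g(r)=f(wr)$ and $C=\mu K$. By (1), $\mathbb E[Zk(\sigma)]\le C(s)$. By (2) and (3), it suffices to show
$$\mathbb EN\le\mu s,\qquad \mathbb Eg(N)\le\mathbb Eg(Zs),\qquad P\le g(s).$$
Primes denote right derivatives. Define a measure $m$ on $(0,\infty]$ by $m((r,\infty])=g'(r)$. Then
$$g(r)=g(0)+\int\min(r,H)\,m(dH). \tag{5}$$

*Traffic and welfare.* We claim that $\mathbb E\min(N,H)\le\mathbb E\min(Zs,H)$ for every $H\in(0,\infty]$. The case $H=\infty$ is the first inequality, and (5) then gives the second.

For $H\le s$ the right side equals $H$, so the claim holds. For $H>s$, let $\sigma^*(z)=\min(s,H/z)$. This speed maximizes $k'(s)\min(zv,H)-zk(v)$ over $v\ge0$. Therefore
$$k'(s)\big(\mathbb E\min(N,H)-\mathbb E\min(Zs,H)\big)\le\mathbb E[Zk(\sigma)]-\mathbb E[Zk(\sigma^*)].$$
Since $\sigma^*(z)\ge s/z$, the last expectation is at least $C(s)$. The right side is thus at most $0$, and $k'(s)>0$ gives the claim.

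*An upper bound on payments.* Let $U(z)\ge0$ be the utility of type $z$. A type $z'>z$ can copy the choice of $z$, so
$$U(z')-U(z)\ge\mathbb E[g(z'\sigma)-g(z\sigma)\mid Z=z].$$
Hence $U$ is nondecreasing. By Fatou's lemma, $U'(z)\ge\mathbb E[\sigma g'(z\sigma)\mid Z=z]$ almost everywhere, where the integrand is $0$ if $\sigma=0$. The density of $Z$ is $\alpha z^{-\alpha-1}$, so
$$\mathbb EU(Z)\ge\int_1^\infty U'(z)z^{-\alpha}\,dz\ge\frac1\alpha\,\mathbb E[Ng'(N)].$$
Now $P\le\mathbb Eg(N)-\mathbb EU(Z)$. Using (5) and $1-1/\alpha=1/\mu$, we get
$$P\le g(0)+\int\mathbb EJ_H(N)\,m(dH),\qquad J_H(r)=\begin{cases}r/\mu&r<H,\\ H&r\ge H.\end{cases} \tag{6}$$
Clearly $J_H\le H$. By (5), it remains to prove $\mathbb EJ_H(N)\le s$.

*Pricing the bandwidth.* Let $\nu=C'(s)>0$. By convexity,
$$\Delta:=\nu s-C(s)=\max_{r\ge0}\,\big(\nu r-C(r)\big).$$
Consider $\nu J_H(r)-zk(r/z)$ as a function of $r$. On $r<H$ its supremum is
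$$\psi_0(z):=\sup_{0\le r<H}\Big(\frac{\nu r}\mu-zk(r/z)\Big)\le\frac z\mu\,\sup_{v\ge0}\big(\nu v-\mu k(v)\big)\le\frac z\mu\,\Delta,$$
because $C\le\mu k$. On $r\ge H$ its maximum is $\psi_1(z):=\nu H-zk(H/z)$. If $H=\infty$, put $\psi_1=-\infty$.

For $r<H<\infty$, the difference
$$zk(H/z)-zk(r/z)=\int_r^Hk'(x/z)\,dx$$
is nonincreasing in $z$. So the types with $\psi_1\ge\psi_0$ form an upper interval. Let $t\in[1,\infty]$ be its left endpoint, with $t=\infty$ if it is empty. Below $t$,
$$\mathbb E[\psi_0(Z);\,Z<t]\le(1-t^{1-\alpha})\Delta .$$
Above a finite $t$, the market is a scaled copy of the whole market, so
$$\mathbb E[\psi_1(Z);\,Z\ge t]=t^{-\alpha}\big(\nu H-tC(H/t)\big)=t^{1-\alpha}\Big(\nu\frac Ht-C\Big(\frac Ht\Big)\Big)\le t^{1-\alpha}\Delta .$$
Adding the two bounds gives $\nu\,\mathbb EJ_H(N)-\mathbb E[Zk(\sigma)]\le\Delta$. Hence $\nu\,\mathbb EJ_H(N)\le\Delta+C(s)=\nu s$. ∎

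### 3.2 Proof of Theorem 3

The example is a ladder of speeds at almost equal prices. We state it with parameters for later use.

**Lemma 1.** *Let $f(r)=\min(r,H)$, let $w,t\in(0,1]$, and let $0<\varepsilon<1/2$. Offer $n$ plans, where plan $j$ gives all admitted CPs the speed $v_j=jtH/(nw)$ and costs $(1-2\varepsilon)tH+\varepsilon wv_j$. Then everyone subscribes, and $P\ge(1-2\varepsilon)tH$. As $n\to\infty$, bandwidth and welfare converge to their values at*
$$w\sigma=H\min(t,1/Z).$$

*Proof.* The fastest plan gives every type utility at least $\varepsilon tH>0$. Up to a constant, type $z$ values $q=wv$ at $\min(zq,H)-\varepsilon q$. This strictly increases until $q=H/z$ and strictly decreases afterwards. So the chosen $q$ is within $H/n$ of $H\min(t,1/z)$. Speeds are bounded and $\mathbb EZ<\infty$, so dominated convergence applies. ∎

To prove Theorem 3, take $w=t=1$, $H=s$ and no CP fees. The limiting speed is $s/Z$, so the bandwidth tends to $K(s)$. Revenue and welfare are both at least $(1-2\varepsilon)s$. By (4),
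$$R_1(k(s'))=s'<s,\qquad S_1(k(s'))=\mathbb E\min(Zs',s)<s.$$
Choose $\varepsilon$ small and $n$ large. ∎

*Remark.* The example does not depend on the kink of $f$ or on tie-breaking. In Lemma 1, all but finitely many types have a unique best plan. Replace $f$ by the smooth, strictly increasing, strictly concave function $(r^{-i}+H^{-i})^{-1/i}\le f(r)$. As $i\to\infty$, the choices converge almost everywhere, so revenue, welfare and bandwidth converge. The flat optima can only be lower than before. By continuity, a small $\lambda>0$ may also be used.

## 4 Revenue Maximization

From here on $k(v)=v^2$, and we compare policies at equal bandwidth. By (1) and the Cauchy–Schwarz inequality,
$$\mathbb EN\le\mu s_0,\qquad\text{where } s_0=\sqrt{B/w}. \tag{7}$$

**Theorem 4.** *For every $B>0$ we have $R_*(B)\le\kappa R_1(B)$, and $\kappa$ is tight. If subsidies are forbidden in both flat and general policies, the tight factor is $\sqrt\kappa$.*

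*Proof.* Replacing $\mathrm{Flat}(w,s)$ by $\mathrm{Flat}(w/\kappa,s)$ divides bandwidth by $\kappa$. By (3), it keeps at least a $1/\kappa$ fraction of revenue. So $R_*(B)\le R_1(\kappa B)\le\kappa R_1(B)$.

For tightness, let $L=0$, $A=\sqrt{\kappa B}/2$ and $f(r)=\min(r,H)$, with $H$ slightly below $\sqrt{\kappa B}$. Use Lemma 1 with $w=t=1$ and $b=-a$. This policy fits in bandwidth $B$ for large $n$, and its revenue can be made arbitrarily close to $\sqrt{\kappa B}/2$. On the other hand,
$$R_1(B)\le\max_{w\ge0}\big(\sqrt{wB}-Aw\big)=\frac B{4A}=\frac{\sqrt{\kappa B}}{2\kappa}.$$

Now take a policy without subsidies. Its CPs cover their costs, so $L\,\mathbb EN\ge A$. By (7), $\mathrm{Flat}(w,s_0)$ has $b\ge0$ and collects at least as much from CPs. The proof of Theorem 2 gives
$$P\le f(w\sqrt\kappa\,s_0)\le\sqrt\kappa\,f(ws_0).$$
Hence the gain is at most $\sqrt\kappa$. The previous example with $A=0$ has revenue approaching $\sqrt{\kappa B}$, while $R_1(B)\le\sqrt B$. ∎

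*Remark.* The restriction to fixed prices matters for revenue. If payments may depend on volume, participation still gives $P\le\mathbb Ef(wN)\le f(w\mu s_0)$. Revenue is then at most $R_1(\mu^2B)\le\mu^2R_1(B)$. The factor $\mu^2>\kappa$ is attained with $f(r)=r$, $L=0$, $A=\mu\sqrt B/2$ and $w=1$, by charging each consumer the full value of her traffic. Our upper bounds on welfare in Theorems 2 and 5 use no incentive constraints, so they hold under any billing.

## 5 Socially Optimum Tiers

For $s,t\in(0,1]$, define
$$G(s)=\mathbb E\min(Zs,1)=\mu s-(\mu-1)s^{\alpha},\qquad M(t)=\frac{\mathbb E[Z\min(t,1/Z)^2]}\mu=t^2-\frac2\gamma t^\gamma .$$
For $0<s<1$, put
$$D(s)=G(s)-\frac{sG'(s)}2,\qquad V(s)=\max_{0<t\le1}\Big(G(t)-\frac{G'(s)}{2s}M(t)\Big).$$
Since $M'(t)=2tG'(t)/\mu$, the maximum is at $t=\min(1,\mu s/G'(s))$. Finally, let
$$\omega(\gamma)=\sup_{0<s<1}\frac{V(s)}{D(s)}. \tag{8}$$
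Taking $t=s$ shows that $\omega\ge1$.

**Theorem 5.** *For every $B>0$ we have $S_*(B)\le\omega(\gamma)S_1(B)$, and $\omega(\gamma)$ is tight, with subsidies allowed. As $\gamma\downarrow2$, $\omega(\gamma)=(1+o(1))\,\kappa/(8\ln\kappa)$.*

*Proof.* Put $h(x)=f(x)+Lx$ and $F(x)=\mathbb Eh(Zx)$. The bound is trivial for constant $h$, so assume $h$ is not constant. By (3),
$$S_1(B)=\max_{0\le x\le\sqrt B}\big(F(x)-Ax^2/B\big).$$
Let $r$ be a maximizer, which is positive because $F'(0)>0$. Since $Z$ has a density, $F$ is differentiable at $r$. Put $\Lambda=F'(r)/(2r)$. Then $\Lambda\ge A/B$, with equality unless $r=\sqrt B$. In both cases,
$$S_1(B)=F(r)-\Lambda r^2+(\Lambda B-A).$$
For any policy, put $q=w\sigma$. By (1), $\mathbb E[Zq^2]/\mu\le wB$. Since $w\le1$, (2) gives
$$\mathcal S\le\mathbb E\big[h(Zq)-\Lambda Zq^2/\mu\big]+(\Lambda B-A).$$

Decompose $h$ as in (5), with measure $m$. Put $F_H(x)=\mathbb E\min(Zx,H)$ and $\Lambda_H=F_H'(r)/(2r)$, so that $\Lambda=\int\Lambda_H\,m(dH)$. The terms $h(0)$ and $\Lambda B-A$ are nonnegative. It therefore suffices to prove, for each $H$,
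$$\mathbb E\big[\min(Zq,H)-\Lambda_HZq^2/\mu\big]\le\omega\cdot\big(F_H(r)-\Lambda_Hr^2\big).$$

- If $H\le r$, then $\Lambda_H=0$ and $F_H(r)=H$, so the inequality holds.
- If $H=\infty$, the integrand is maximized pointwise at $q=r$, so it holds with factor $1$.
- Otherwise put $s=r/H$, so that $\Lambda_H=G'(s)/(2sH)$. The right side is $\omega HD(s)$. The integrand is maximized pointwise at $q=H\min(t,1/Z)$, with $t=\min(1,\mu s/G'(s))$. So the left side is at most $HV(s)$.

For tightness, fix $s$ and its maximizing $t$. Let $H=\sqrt B$, $f(x)=\min(x,H)$, $L=0$ and $A=HG'(s)/(2s)$. By concavity the flat optimum is at $x=sH$, so $S_1(B)=HD(s)$.

Use Lemma 1 with $b=-a$ and $w=M(t)+\delta$. For small $\delta>0$ this share is below $1$, because $M(t)\le1/\kappa$. The bandwidth tends to $H^2M(t)/w<B$. The welfare tends to $HG(t)-Aw=HV(s)-A\delta$. Letting $\delta\to0$ proves tightness. The asymptotic formula is proved in Appendix A. ∎

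### 5.1 Comparison of Utility Functions

The extremal utility saturates. To see how much concavity tiers need, consider for $\theta<1$, $\theta\ne0$, the family
$$f_\theta(r)=\begin{cases}r&r\le1,\\ 1+(r^\theta-1)/\theta&r\ge1.\end{cases}$$
The following theorem is proved in Appendix B.

**Theorem 6.**

*(a) Suppose $\phi$ is differentiable on $(0,\infty)$ and $r\phi'(r)$ is strictly increasing. Then every policy with non-random plans and bandwidth at most $B$ has $\mathcal R\le R_1(B)$ and $\mathcal S\le S_1(B)$. This covers $r^\theta$ and $f_\theta$ for $0<\theta<1$.*

*(b) Let $f=f_\theta$ with $\theta<0$, let $a=\lambda=0$, and let $B\ge4^{1/|\theta|}$. Some neutral policy with a continuum of non-random plans uses bandwidth $B$ and has $\mathcal R>R_1(B')$ and $\mathcal S>S_1(B')$, where $B'=\mu e^{-1/\alpha}B$.*

The factor $\mu e^{-1/\alpha}$ exceeds both $1$ and $\kappa/(2e)$, and does not depend on $\theta$. So for non-random plans, the bandwidth factor, in the worst case over $B$, jumps as $\theta$ crosses zero.

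## 6 Conclusion and Further Work

In the market of [4], the worst-case value of differentiation by fixed-price plans depends only on the consumers' exponent.

- A bandwidth factor of $\gamma/(\gamma-2)$ always replaces it, and can be necessary for revenue and for welfare.
- Neutral policies already require this factor. The gain comes from letting heavy users choose slow lanes.

Three questions remain.

1. What is the tight factor for a given number of lanes? Appendix C answers this for revenue with one paid and one free plan.
2. Can lotteries help under the hypothesis of Theorem 6(a)?
3. The payment bound in Theorem 2 uses the scale invariance of the power law. For which other type distributions does it hold?

## Appendix

### A Asymptotics in Theorem 5

Let $\gamma\downarrow2$, so that $\alpha\to1$ and $\mu\to\infty$. Since $\kappa=2\mu-1$, we must show $\omega=(1+o(1))\mu/(4\ln\mu)$.

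Put $x=G'(s)=\mu(1-s^{\alpha-1})$ and $\tau=\mu s/x\ge s$. Note that $\tau$ increases with $s$. When $\tau\le1$, substitution gives
$$D=\frac s2\big(x+2s^{\alpha-1}\big),\qquad V=\frac\tau2\Big(G'(\tau)+\frac{\gamma+1}\gamma\,\tau^{\alpha-1}\Big).$$
Hence
$$\frac VD=\frac\mu x\cdot\frac{G'(\tau)+e_1}{x+e_2}\qquad\text{with } e_1,e_2\in[0,2].$$
If $x>5\ln\mu$, then $G'(\tau)\le x$ bounds this by $(1+o(1))\mu/(5\ln\mu)$.

If $x\le5\ln\mu$, then $s^{\alpha-1}\to1$. So $-rG''(r)=\alpha r^{\alpha-1}=1+o(1)$ uniformly on $[s,1]$. Integrating,
$$x=(1+o(1))\ln(1/s),\qquad x-G'(\tau)=(1+o(1))\ln(\mu/x).$$
The second relation gives $x\ge(1-o(1))\ln\mu$, and then $G'(\tau)=x-(1+o(1))\ln\mu$. Therefore
$$\frac VD\le\mu\,\frac{x-(1-o(1))\ln\mu}{x^2}\le(1+o(1))\frac\mu{4\ln\mu}.$$
At $x=2\ln\mu$ we have $s=\mu^{-2+o(1)}$, so $\tau<1$ and this bound is attained asymptotically.

It remains to treat $\tau>1$. At $\tau=1$ we have $G'(\tau)=0$, so the estimates above give $V/D=O(\mu/\ln^2\mu)$. At that point $V\ge1/2$. For larger $s$, the value $D$ is larger and $V\le1$, so the ratio is still $O(\mu/\ln^2\mu)$. ∎

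### B Proof of Theorem 6

**(a)** Let $g(r)=f(wr)$. For $v'>v\ge0$, the difference
$$g(zv')-g(zv)=\int_v^{v'}zg'(zx)\,dx$$
is strictly increasing in $z$. So among subscribers, higher types choose weakly higher average speeds. Every type above one that buys a positive speed also subscribes. Hence $\sigma(z)$ is nondecreasing.

Let $s=\mathbb EN/\mu$; the case $s=0$ is trivial. By (1) and Jensen's inequality, $wk(s)\le B$. We compare the policy with $\mathrm{Flat}(w,s)$, which has the same traffic.

For welfare, choose $z_0$ with $\sigma\le s$ below $z_0$ and $\sigma\ge s$ above it. Then, almost surely,
$$g(Z\sigma)-g(Zs)\le g'(Zs)\,Z(\sigma-s)\le g'(z_0s)\,Z(\sigma-s).$$
The last expression has mean zero.

For revenue, the set $\{N\ge H\}$ is empty or an upper interval with some left endpoint $t$. In the latter case, monotonicity gives $\sigma(z)\ge H/t$ for $z>t$. Thus
$$H\Pr[Z\ge t]=\frac Ht\cdot\frac{\mathbb E[Z;\,Z\ge t]}\mu\le\frac{\mathbb E[N;\,Z\ge t]}\mu .$$
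In both cases $\mathbb EJ_H(N)\le\min(s,H)$. By (5) and (6), $P\le g(s)$.

**(b)** Put $\eta=-\theta$, $c_0=1+1/\eta$ and $t=\sqrt{\mu B}$, so that $t^\eta\ge2$. For $r\ge1$ we have $f(r)=c_0-r^{-\eta}/\eta$. With $w=1$, offer each speed $v\in(0,t]$ at the price
$$p(v)=c_0-\frac{2t^{-\eta}-t^{-2\eta}v^\eta}\eta>1 .$$
A plan with $zv<1$ gives type $z$ negative utility. A plan with $zv\ge1$ gives
$$\frac{2t^{-\eta}-(zv)^{-\eta}-t^{-2\eta}v^\eta}\eta .$$
By the AM–GM inequality, this is largest at $v=t/\sqrt z$, where it is nonnegative. So $\sigma=t/\sqrt Z$, and the bandwidth is $t^2/\mu=B$.

Define $s$ by $s^{-\eta}=t^{-\eta}(\alpha+\eta)/(\alpha+\eta/2)$, and note that $s\ge1$. Using $\mathbb EZ^{-j}=\alpha/(\alpha+j)$, we find
$$\mathcal R=c_0-\frac{s^{-\eta}}\eta=f(s),\qquad \mathcal S=c_0-\frac{t^{-\eta}}\eta\cdot\frac{\alpha}{\alpha+\eta/2}=\mathbb Ef(Zs).$$
By (4), and since $f$ is strictly increasing, a flat policy needs bandwidth $s^2$ to match either value. Finally,
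$$s^2=\mu B\Big(1+\frac\eta{2\alpha+\eta}\Big)^{-2/\eta}>\mu Be^{-1/\alpha}.\qquad∎$$

### C Paris Metro Pricing for Consumers

By Theorem 1, offering CPs a paid and a free lane gains nothing. Offering the same choice to consumers already requires a constant fraction of the full factor $\kappa$. Define
$$\rho=\max_{0<p\le1}\frac{p^2}{1-(1-p)^{1/\mu}} .$$
Taking $p=1$ gives $\rho\ge1$. Taking $p=1/2$ gives $\rho\ge\mu/(4\ln2)>\kappa/6$.

**Theorem 7.** *A policy with two non-random plans, one of them free, and bandwidth at most $B$ earns at most $R_1(\rho B)$. The factor $\rho$ is tight.*

*Proof.* Let $s=\sqrt{\rho B/w}$. By (7), $\mathbb EN\le\mu s$, so it suffices to show $P\le f(ws)$.

Suppose the paid plan has average speed $v$ and is bought by a set $Q$ of types of mass $n>0$. Put $t=\inf Q$ and $p=nt^\alpha\le1$. Given $n$ and $t$, the load of $Q$ is smallest when $Q$ is an interval starting at $t$. Hence
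$$\frac{\mathbb E[Z;\,Z\in Q]}\mu\ge t^{1-\alpha}\big(1-(1-p)^{1/\mu}\big)\ge\frac{n^2t^{1+\alpha}}\rho\ge\frac{(nt)^2}\rho .$$
By (1), $ntv\le s$. The price is at most $f(wtv)$, so $P\le nf(wtv)\le f(ws)$.

For tightness, let $a=\lambda=0$, $w=1$ and $f(r)=\min(r,H)$, and fix $t>1$. Offer a small speed $\varepsilon$ for free, and speed $H$ at the price $H-\varepsilon t$. Types below $t$ pay, and types above $t$ take the free lane.

Put $p=1-t^{-\alpha}$. As $\varepsilon\to0$, revenue tends to $Hp$ and bandwidth tends to $H^2\big(1-(1-p)^{1/\mu}\big)$. By (4), a flat policy needs bandwidth $(Hp)^2$ to earn $Hp$. Optimizing over $t$ gives $\rho$. ∎
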